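# How much can the kernel width help? A lower bound over all widths for the Gaussian MMD test of a normal mean shift

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Smaga (2022) left open how to choose the Gaussian kernel width in their maximum mean discrepancy (MMD) tests. We determine how much this choice can achieve for two normal samples of comparable sizes with a common covariance matrix and mean difference $\delta$. The dimension and the covariance are arbitrary. The width may depend on the true parameters, but not on the samples being tested. Let $\Lambda_k$ be the Frobenius norm of the covariance after its $k-1$ largest eigenvalues are deleted. If $n\|\delta\|^2=o\{(\Lambda_1\Lambda_2\Lambda_3\Lambda_4)^{1/4}\}$, no width gives the MMD permutation test more than trivial power. Under a sample size condition, the width $\Lambda_4$ attains this bound for shifts orthogonal to the three leading eigenvectors. For $p$ equicorrelated variables and shifts orthogonal to the common factor, the best width moves the detection boundary for $\|\delta\|^2$ from $p/n$ to exactly the order $p^{5/8}/n+p/n^4$. In the same model, at small levels and with $\log n=o(p^{1/2})$, the three-cumulant tests gain at most a factor $(\log n)^{3/4}$.

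**MSC2020 subject classifications:** Primary 62H15; secondary 62G10.

**Keywords and phrases:** Detection boundary, kernel width, maximum mean discrepancy, permutation test, spiked covariance.

## 1. Introduction

### 1.1. The kernel width problem

The MMD test [7] is most often run with the kernel $\exp\{-\|y-y'\|^2/(2\sigma^2)\}$. Zhang and Smaga [18] calibrate it by a three-cumulant matched $\chi^2$-approximation. They try two values of the width $\sigma^2$: the dimension $p$ and the squared median distance. The resulting powers differ considerably, and they propose the choice of width as a problem for further study.

Most of their simulations use the equicorrelation matrix $\Sigma_\rho=(1-\rho)I_p+\rho 1_p1_p^\top$. It describes measurements that share one strong factor, such as a sample-wide effect in expression data. This matrix turns out to be a case where the width matters even for a pure mean shift, and where the best width is far below both proposals.

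### 1.2. Existing results on the kernel width

For high-dimensional mean shifts, Ramdas et al. [14] show that the Gaussian MMD test has the same power as the Chen–Qin test [4]. They assume that the width is of larger order than $\operatorname{tr}\Sigma$ and that $\operatorname{tr}\Sigma^4=o(\operatorname{tr}^2\Sigma^2)$. The second assumption excludes $\Sigma_\rho$. Yan and Zhang [17] treat differences in higher moments for widths of order $p$. Huang et al. [9] approximate high-dimensional U-statistics by Gaussian quadratic forms, with errors governed by moment ratios, and study the Gaussian kernel for $\Sigma=I_p$. In fixed dimension, shrinking widths are minimax optimal against smooth alternatives [11]. For strongly spiked covariances, Aoshima and Yata [2] improve tests of means by estimating and removing the leading eigenvectors.

Widths are often compared through a signal-to-noise ratio, as in [15]. A small ratio does not by itself imply small power. For a narrow kernel, the variance comes from events that are rarely observed, and the permutation test may be decided by a few closest pairs. We know of no earlier sharp bound on the actual power that covers every width and every covariance matrix.

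### 1.3. Goals and results

For normal mean shifts, we answer three questions.

- Which shifts does the MMD permutation test miss at every width?
- For which covariance matrices does tuning improve the detection rate?
- How much of the improvement survives the three-cumulant calibration?

Table 1 gives the answers for $\Sigma_\rho$. The power tends to one when $\|\delta\|^2$ is of larger order than the boundary, and stays away from one when it is of smaller order.

**Table 1.** *Boundaries for fixed $\rho\in(0,1)$, $n,p\to\infty$ and $1_p^\top\delta=0$.*

| Procedure | Boundary for $\Vert\delta\Vert^2$ |
|---|---|
| Permutation test, width of order $p$ or larger | $p/n$ |
| $T_{3c1}$ of [18], best width (small level, $\log n=o(p^{1/2})$) | $p/\{n(\log n)^{3/4}\}$ |
| Permutation test, best width | $p^{5/8}/n+p/n^4$ |
| Permutation test after projecting out $1_p$, best width | $p^{1/2}/n$ |

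Section 2 defines the test. Section 3 states the general results and the equicorrelated example. Section 4 treats calibration without permutation, and Section 5 concludes. All proofs are in Appendix A.

## 2. Hypotheses and test statistic

Consider independent samples
$$y_{11},\dots,y_{1n_1}\overset{\text{i.i.d.}}{\sim}\mathcal N_p(\mu,\Sigma),\qquad y_{21},\dots,y_{2n_2}\overset{\text{i.i.d.}}{\sim}\mathcal N_p(\mu+\delta,\Sigma),\tag{1}$$
and the hypotheses $H_0:\delta=0$ and $H_1:\delta\ne0$. Write $y_1,\dots,y_n$ for the pooled sample, $n=n_1+n_2$. Put $s=1/\sigma^2$ and $K_{ij}=\exp(-s\|y_i-y_j\|^2/2)$.

Let $w_{ij}=2/\{n_\alpha(n_\alpha-1)\}$ if $i$ and $j$ both belong to sample $\alpha$, and $w_{ij}=-2/(n_1n_2)$ otherwise. For a symmetric array $A$ and a permutation $\pi$, set
$$U(A)=\sum_{i<j}w_{ij}A_{ij},\qquad U^\pi(A)=\sum_{i<j}w_{\pi(i)\pi(j)}A_{ij}.$$
The statistic of [18] is $T_n=(n_1n_2/n)U(K)$. Its permutation $p$-value is $P_\pi\{U^\pi(K)\ge U(K)\}$, where $\pi$ is uniform. Fix a level $\epsilon\in(0,1)$, and let $\beta_n(s)$ be the probability that this $p$-value is at most $\epsilon$.

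## 3. Asymptotic properties

The following assumptions hold throughout.

**Assumption 1.** *The samples follow (1) with $\Sigma\neq0$. The quantities $p$, $\Sigma$ and $\delta$ may depend on $n$ in any way.*

**Assumption 2.** *The ratio $n_1/n$ has a limit $\tau\in(0,1)$.*

### 3.1. Asymptotic power over all widths

Define
$$g(s)=s\,\delta^\top(I_p+2s\Sigma)^{-1}\delta,\qquad R(s)=\frac{\det(I_p+2s\Sigma)}{\det(I_p+4s\Sigma)^{1/2}},\qquad \Psi_n(s)=\frac{n\min\{1,g(s)\}}{\{R(s)-1\}^{1/2}}.$$

**Theorem 3.1.** *Under Assumptions 1 and 2, the following hold.*

*(a) If $\Psi_n(s_n)\to\infty$, then $\beta_n(s_n)\to1$.*

*(b) If $\sup_{s>0}\Psi_n(s)\to0$, then $\limsup_n\sup_{s>0}\beta_n(s)\le\epsilon$.*

*(c) If $\Psi_n(s_n)\to0$ and $R(8s_n)=o(n^2)$, then $\limsup_n\beta_n(s_n)\le\epsilon$.*

**Remark 3.1.** Part (a) follows from the usual two-moment argument; see [10]. The main result is (b). Being uniform in $s$, it covers a width chosen with knowledge of $(\Sigma,\delta)$, and also a width learned from independent data. Other tests may well be consistent in the situation of (b), so it cannot be deduced from a minimax bound.

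### 3.2. The best width

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and put
$$\Lambda_k=\Big(\sum_{j\ge k}\lambda_j^2\Big)^{1/2},\qquad G=(\Lambda_1\Lambda_2\Lambda_3\Lambda_4)^{1/4}.$$
Let $\delta_\perp$ be the component of $\delta$ orthogonal to the first three eigenvectors.

**Theorem 3.2.** *Under Assumptions 1 and 2, suppose that $\Lambda_4>0$.*

*(a) If $n\|\delta\|^2/G\to0$, then $\limsup_n\sup_s\beta_n(s)\le\epsilon$.*

*(b) If $n\|\delta_\perp\|^2/G\to\infty$ and $n\Lambda_4/G\to\infty$, then $\beta_n(1/\Lambda_4)\to1$.*

*(c) Let $s_n\Lambda_1=O(1)$. Then $\limsup_n\beta_n(s_n)\le\epsilon$ if $n\|\delta\|^2/\Lambda_1\to0$, and $\beta_n(s_n)\to1$ if $n\|\delta\|^2/\Lambda_1\to\infty$.*

**Remark 3.2.** Part (c) covers widths of order $\operatorname{tr}\Sigma$, the scale of the median heuristic. Since $\Lambda_4\le G\le\Lambda_1^{3/4}\Lambda_4^{1/4}$, the gain $\Lambda_1/G$ diverges exactly when $\Lambda_4/\Lambda_1\to0$. That is, three eigenvalues must carry almost all of $\operatorname{tr}\Sigma^2$.

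For example, suppose a fixed number $r$ of eigenvalues are of order $p$ and the others are of order one. Then
$$G\asymp p^{1/2+\min(r,4)/8}.$$
Tuning gains a power of $p$ with one, two or three strong factors. It gains at most a constant with none, or with four or more.

### 3.3. The equicorrelated model

**Theorem 3.3.** *Under Assumptions 1 and 2, let $\Sigma=\Sigma_\rho$ with $\rho\in(0,1)$ fixed and $p\to\infty$. Put $r_n=p^{5/8}/n+p/n^4$.*

*(a) If $\|\delta\|^2/r_n\to0$, then $\limsup_n\sup_s\beta_n(s)\le\epsilon$.*

*(b) If $1_p^\top\delta=0$ and $\|\delta\|^2/r_n\to\infty$, the power tends to one for $\sigma^2=\max\{p^{1/2},\min(\|\delta\|^2,p)\}$. If also $p=o(n^8)$, the width $\sigma^2=p^{1/2}$ suffices.*

**Remark 3.3.** A narrow kernel compares only observations with similar values of the common factor. It thus adjusts for the factor without estimating it, at the cost of using fewer pairs. This cost separates $p^{5/8}$ from the order $p^{1/2}$ that Theorem 3.2 gives once $1_p$ is projected out. Some condition on the direction is needed in (b), since along $1_p$ no test improves on $p/n$.

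## 4. Implementation without permutation

Let $K^*=H_nKH_n$ with $H_n=I_n-1_n1_n^\top/n$, and let $K^\circ$ be $K^*$ with its diagonal set to zero. The test $T_{3c1}$ of [18] uses $\hat M_l=\operatorname{tr}\{(K^*/n)^l\}$ for $l=2,3$. The test $T_{3c2}$ uses
$$\hat M_2=\frac{k_{2n}\operatorname{tr}\{(K^\circ)^2\}}{n(n-1)},\qquad \hat M_3=\frac{k_{3n}\operatorname{tr}\{(K^\circ)^3\}}{n(n-1)(n-2)},$$
with nonrandom factors $k_{3n}\le1\le k_{2n}$ that tend to one. We take both tests in their $p$-value form. The $p$-value is $P(\chi^2_{\hat d}\ge\hat d+T_n\hat M_2/\hat M_3)$, where $\hat d=\hat M_2^3/\hat M_3^2$.

For symmetric $A$ we have $|\operatorname{tr}A^3|\le(\operatorname{tr}A^2)^{3/2}$, so $\hat d\ge1/2$ for large $n$. Rejection therefore requires
$$|T_n|\ge z_\epsilon(2\hat M_2)^{1/2},\qquad z_\epsilon=\inf_{d\ge1/2}\frac{\chi_d^2(\epsilon)-d}{(2d)^{1/2}},\tag{2}$$
where $\chi^2_d(\epsilon)$ is the upper $\epsilon$ quantile. By continuity in $d$ and the central limit theorem, $z_\epsilon\to\infty$ as $\epsilon\to0$. At $\epsilon=5\%$, the ratio in (2) is $2.01$ for $d=1$ and tends to $1.645$ as $d\to\infty$.

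**Theorem 4.1.** *In the setting of Theorem 3.3, suppose that $\log n=o(p^{1/2})$.*

*(a) If $z_\epsilon>1$ and $n\|\delta\|^2(\log n)^{3/4}/p\to0$, the powers of $T_{3c1}$ and $T_{3c2}$ are at most $z_\epsilon^{-2}+o(1)$, uniformly in the width.*

*(b) If $1_p^\top\delta=0$ and $n\|\delta\|^2(\log n)^{3/4}/p\to\infty$, the power of $T_{3c1}$ with $\sigma^2=4p/\log n$ tends to one.*

**Remark 4.1.** The loss comes from the diagonal of $K$. For a narrow kernel, $K$ is close to $I_n$. Centering then puts about $-1/n$ in every off-diagonal entry, which swamps the information in those entries.

The loss can be avoided without permuting. Lemma A.2 gives the exact permutation variance $\hat V$ of $T_n$. It is a multiple of the sum of squares of the U-centered Gram matrix [16], so it takes $O(n^2)$ operations once $K$ is known. By Cantelli's inequality, rejecting when $T_n>\{(1-\epsilon)\hat V/\epsilon\}^{1/2}$ has level at most $\epsilon$. The proof of Theorem 3.1(a) shows that this test is consistent whenever $\Psi_n(s_n)\to\infty$.

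## 5. Concluding remarks

For normal mean shifts, $\sup_s\Psi_n(s)$ determines, up to constants, what the choice of width can achieve. Under the equicorrelated covariance used in [18], a narrow kernel gains a power of the dimension, but the three-cumulant calibrations keep at most a logarithmic part of that gain.

The lower bounds do not cover widths computed from the test samples themselves, including the sample median, or tests that combine a growing number of widths. Extending them to such procedures and to non-normal data remains open.

## Appendix A: Proofs

We take $\mu=0$. Implied constants do not depend on $n$. Limit claims may be checked along subsequences, so we may assume that any given nonnegative sequence converges in $[0,\infty]$.

Let $\xi_1,\xi_2,\dots$ be i.i.d. $\mathcal N_p(0,\Sigma)$, and put $V=\xi_1-\xi_2$ and $D=\|V\|^2/2$. For a function $\varphi$ on $\mathbb R^p$, write $\varphi_{ij}=\varphi(\xi_i-\xi_j)$ and $\|\varphi\|_q=(E|\varphi_{12}|^q)^{1/q}$. Gaussian integration gives
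$$a:=Ee^{-sD}=\det(I_p+2s\Sigma)^{-1/2},\qquad v:=\operatorname{var}(e^{-sD})=a^2\{R(s)-1\},\qquad \mathrm{MMD}^2=2a(1-e^{-g(s)/2}).\tag{3}$$

We use three published results.

- **(F1)** Anderson's inequality [1]. If $Z$ is a centered Gaussian vector and $\Phi$ is even and log-concave, then $E\Phi(Z+x)\le E\Phi(Z)$ for every $x$.
- **(F2)** Fathi, Indrei and Ledoux [5, Theorem 1]. Suppose a centered probability measure has a density with respect to the standard Gaussian measure and satisfies the Poincaré inequality with constant one. Then its relative entropy is at most one quarter of its relative Fisher information.
- **(F3)** Meka, Nguyen and Vu [13, Theorem 1.6]. Suppose a multilinear quadratic polynomial in independent uniform signs has $r\ge2$ quadratic monomials in disjoint variables, with coefficients of modulus at least $h$. Then it lies in any given interval of length $h$ with probability at most $Cr^{-1/10}$.

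### A.1. Preliminary lemmas

**Lemma A.1.** *Let $M\ge1$.*

*(i) $g(s)\le g(Ms)\le Mg(s)$ and $R(s)\le R(Ms)\le R(s)^{M^2}$.*

*(ii) If $R(s)\ge2$, then $R(Ms)\ge M^{1/11}R(s)$.*

*(iii) $R(s)$ is bounded if and only if $s\Lambda_1$ is bounded, and then $R(s)-1\asymp s^2\Lambda_1^2$.*

*Proof.* With $x_j=s\lambda_j$, we have
$$R(s)=\prod_jf(x_j),\qquad f(x)=\Big(1+\frac{4x^2}{1+4x}\Big)^{1/2}\asymp(1+x)^{1/2}.\tag{4}$$
The function $f$ is increasing, $f(Mx)\le f(x)^{M^2}$, and $\log f(x)\asymp x^2$ on bounded sets. With the definition of $g$, this gives (i) and (iii). Next,
$$\frac{d\log R}{d\log s}=\sum_j\frac{4x_j^2}{(1+2x_j)(1+4x_j)}.$$
If $x_1\ge1$, this is at least $4/15$. Otherwise it is at least $(4/15)\sum x_j^2\ge(2/15)\log R$. Both bounds exceed $1/11$ when $R\ge2$. □

The next lemma is a form of Mantel's variance formula [12].

**Lemma A.2.** *For $n_1,n_2\ge2$, we have $E_\pi U^\pi(A)=0$ and*
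$$E_\pi U^\pi(A)^2=\frac{2\sum_{i<j}w_{ij}^2}{n(n-3)}\min_{b\in\mathbb R^n}\sum_{i<j}(A_{ij}-b_i-b_j)^2.$$

*Proof.* The off-diagonal arrays with zero row sums form the orthogonal complement of the arrays $(b_i+b_j)$. They carry a nontrivial irreducible representation of the symmetric group, of dimension $n(n-3)/2$, and $w$ is one of them. The permuted $w$ therefore has mean zero, and its covariance is a multiple of the identity on this space. Taking the trace gives the multiple. □

Since $\sum_{i<j}w_{ij}^2\sim2n^2/(n_1n_2)^2$, the permutation variance of $T_n$ is
$$\hat V=\{4+o(1)\}n^{-2}\min_b\sum_{i<j}(K_{ij}-b_i-b_j)^2.\tag{5}$$

**Lemma A.3.** *Let $\varphi$ be bounded, even and log-concave.*

*(i) $E\varphi_{12}\varphi_{13}\le\|\varphi\|_{5/4}^2\le\|\varphi\|_1\|\varphi\|_2$.*

*(ii) If $\varphi\le1$ and $Z=\sum_{i\le b<j\le2b}\varphi_{ij}$, then $\operatorname{var}Z\le EZ+2(EZ)^{3/2}$.*

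*Proof.* We run Gross's argument [8] with (F2). Let $h(x)=\varphi((2\Sigma)^{1/2}x)$, and let $P_t$ be the Ornstein–Uhlenbeck semigroup. Then $E\varphi_{12}\varphi_{13}=\|P_th\|_2^2$ for $e^{-t}=2^{-1/2}$, where norms of $P_th$ refer to the standard Gaussian measure.

Put $q=1+e^{4t}/4$. Let $\nu_t$ have density proportional to $(P_th)^q$ with respect to that measure. This density is even and log-concave, so $\nu_t$ is centered and has Poincaré constant at most one [3]. Write $\mathrm{Ent}$ and $\mathcal I$ for relative entropy and Fisher information. Since $q'=4(q-1)$, (F2) gives
$$\frac d{dt}\log\|P_th\|_q=\frac{q'\,\mathrm{Ent}(\nu_t)-(q-1)\mathcal I(\nu_t)}{q^2}\le0\qquad(t>0).$$
As $q$ runs from $5/4$ to $2$, we obtain the first inequality. The second follows from $\|\varphi\|_{5/4}\le\|\varphi\|_{4/3}$ and Hölder's inequality.

For (ii), part (i) gives $\operatorname{var}Z\le b^2\|\varphi\|_1+2b^3\|\varphi\|_1^{8/5}$, and $8/5>3/2$. □

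Let $F$ be the distribution function of $D$. The probability $P(\|V\|\le r)$ is increasing and log-concave in $r$, so $F$ is log-concave. Thus $\kappa(x)=F'(x)/F(x)$ is positive and nonincreasing on $(0,\infty)$. Put
$$\psi_{s,x}=\min\{1,e^{-s(D-x)}\},\qquad R_x(s)=E\psi_{s,x}^2/(E\psi_{s,x})^2.$$

**Lemma A.4.** *(i) $R_x(s)$ is nondecreasing in $s$ and is at most $R(s)$. If $s\le\kappa(x)/4$, then $R_x(s)\ge R(s)/2$.*

*(ii) $R(\kappa(x)/4)\le2/F(x)$ and $R(2\kappa(x))\ge1/\{4F(x)\}$.*

*(iii) If $x\le x'$ and $F(x')\le\min\{1/8,MF(x)\}$, then $\kappa(x)\le8(8M)^{11}\kappa(x')$.*

*Proof.* (i) Monotonicity follows from the convexity of $s\mapsto\log E\psi_{1,x}^s$. Let $X=e^{-sD}$ and $X_c=\min(X,c)$. The derivative of $\log\{EX_c^2/(EX_c)^2\}$ in $c$ is $2P(X>c)(c/EX_c^2-1/EX_c)\ge0$. Hence $R_x\le R$.

Log-concavity gives $F(x+u)\le F(x)e^{\kappa(x)u}$ for all real $u$. For $s\le\kappa(x)/4$, therefore,
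$$Ee^{-2s(D-x)}-E\psi_{s,x}^2=\int_0^\infty2se^{2su}F(x-u)\,du\le F(x)\le E\psi_{s,x}^2.$$
This gives $R\le2R_x$.

(ii) The first bound follows from (i) and $R_x\le1/E\psi_{s,x}\le1/F(x)$. For $s=2\kappa(x)$, we have $E\psi_{s,x}=\int_0^\infty e^{-u}F(x+u/s)\,du\le2F(x)$ and $E\psi^2_{s,x}\ge F(x)$. This gives the second bound.

(iii) We may assume $\kappa(x)\ge8\kappa(x')$. By (ii) and Lemma A.1(ii),
$$\Big\{\frac{\kappa(x)}{8\kappa(x')}\Big\}^{1/11}\le\frac{R(\kappa(x)/4)}{R(2\kappa(x'))}\le8M.\qquad\square$$

Define $x_*$ by $F(x_*)=n^{-2}$, and write
$$\kappa=\kappa(x_*),\qquad N(t)=n^2F(x_*+t/\kappa).$$
The smallest values of $\|\xi_i-\xi_j\|^2/2$ lie near $x_*$, on the scale $1/\kappa$. Log-concavity and Lemma A.4(iii) give two properties.

- **(N1)** $N(0)=1$, and $N(t)\le e^t$ for all $t$.
- **(N2)** Fix $M>1$. For large $n$, on the set where $1/M\le N\le M$, the derivative $(\log N)'$ lies between two positive constants depending only on $M$. In particular, some fixed $t$ satisfies $N(t)\ge M$ for all large $n$.

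### A.2. Coupling with a null sample

Write $g=g(s)$ and $\gamma=\min[1,\{R(s)-1\}^{1/2}]$.

**Lemma A.5.** *Suppose $g=o(\gamma)$. There is a coupling with independent pairs $(y_i,\xi_i)$ that has the following property. Let $\varphi(x)=\exp\{-\varrho(s\|x\|^2/2)\}$, where $\varrho$ is convex, $0\le\varrho'\le1$ and $\varrho'$ is 1-Lipschitz. Put $\Delta_{ij}=\varphi(y_i-y_j)-\varphi_{ij}$. Then:*

*(i) $\max_{i<j}E\Delta_{ij}^2=o(\gamma^2\|\varphi\|_2^2)$;*

*(ii) if $ng\|\varphi\|_1=o(\gamma\|\varphi\|_2)$, then $EU(\Delta)^2=o(\gamma^2\|\varphi\|_2^2/n^2)$.*

*Proof.* Write $\delta=\delta'+\delta''$, where $\delta'$ is the projection on the eigenvectors with $s\lambda_j>1$. With $\Sigma^+$ the pseudoinverse,
$$\delta'^\top\Sigma^+\delta'\le3g,\qquad s\|\delta''\|^2\le3g,\qquad s^2\delta''^\top\Sigma\delta''\le3g\min(1,s\lambda_1)\lesssim g\gamma.$$
Also, $\delta'=0$ unless $\gamma\asymp1$. Put $\ell(x)=x^\top\Sigma^+\delta'$. The density of $\mathcal N_p(\delta',\Sigma)$ with respect to $\mathcal N_p(0,\Sigma)$ is $W=\exp\{\ell-\ell(\delta')/2\}$.

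In the first sample, set $y_i=\xi_i'=\xi_i$. In the second, couple $\xi_i'\sim\mathcal N_p(\delta',\Sigma)$ maximally with $\xi_i$ and set $y_i=\xi_i'+\delta''$.

Let
$$\Theta=g+\sum_{i\le3}\{|\ell(\xi_i)|+s|\xi_i^\top\delta''|\}.$$
Each linear form in $\Theta$ has variance $O(g\gamma)$. If $\Phi$ is an even log-concave function of $(\xi_1,\xi_2,\xi_3)$ and $X$ is a linear form, (F1) gives $E\Phi e^X\le e^{\operatorname{var}X/2}E\Phi$. Linear forms thus remain sub-Gaussian after reweighting by $\Phi$. For each fixed $C$, it follows that
$$E\Phi\Theta^ke^{C\Theta}\lesssim(g\gamma)^{k/2}E\Phi\qquad(k=1,2).\tag{6}$$
Moreover, $\log W(\xi_i)$ and $\log\{\varphi(V\pm\delta'')/\varphi(V)\}$ are at most $2\Theta$ in modulus.

(i) By (6), the event $\{\xi_i'=\xi_i,\ \xi_j'=\xi_j\}$ contributes $O(g\gamma\|\varphi\|_2^2)$. On $\{\xi_j'\ne\xi_j\}$, the laws of $\xi_j$ and $\xi_j'$ have densities $(1-W)_+$ and $(W-1)_+$ with respect to $\mathcal N_p(0,\Sigma)$. This event therefore contributes at most a constant times
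$$E\varphi_{12}^2\Theta e^{C\Theta}\lesssim(g\gamma)^{1/2}\|\varphi\|_2^2,$$
and it is empty unless $\gamma\asymp1$. The same holds for $i$. This proves (i).

(ii) We use the Hoeffding decomposition of $U(\Delta)$ in the independent pairs. Its degenerate part has variance at most $\sum w_{ij}^2E\Delta_{ij}^2$, which is small enough by (i). The rows of $w$ sum to zero, so the array $(\varphi_{ij})$ contributes nothing to the mean or the linear part.

The mean is $2E\{\varphi(V)-\varphi(V-\delta'')W(\xi_2)\}$. Taylor's formula gives
$$\frac{\varphi(V-\delta'')W(\xi_2)}{\varphi(V)}=1+\{\varrho'(sD)\,sV^\top\delta''+\ell(\xi_2)\}+O\{(g+\Theta^2)e^{C\Theta}\}.$$
The middle term is odd in $(\xi_1,\xi_2)$. By (6), the mean is $O(g\|\varphi\|_1)$.

Let $\omega(y)=E\varphi(y-\xi_2)-E\varphi(y-\xi_2-\delta)$. The linear part is the centered sum of the terms $\pm2\omega(y_i)/n_\alpha$. Since $\omega(\delta-y)=-\omega(y)$, its variance is $O\{E\omega(\xi_1)^2/n\}$. By (6) and Lemma A.3,
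$$E\omega(\xi_1)^2\lesssim E\varphi_{12}\varphi_{13}\Theta^2e^{C\Theta}\lesssim g\gamma\|\varphi\|_1\|\varphi\|_2.$$
Under the hypothesis of (ii), both the squared mean and the linear variance are $o(\gamma^2\|\varphi\|_2^2/n^2)$. □

Let $K^0$ be the Gram matrix of $\xi_1,\dots,\xi_n$, and put
$$Q(h)=\sup_xP_\pi\{x\le U^\pi(K^0)\le x+h\}.$$

**Lemma A.6.** *Suppose that $s\le M\kappa$ for a constant $M\ge1$, and that $\Psi_n(s')\to0$ for $s'=\min(s,\kappa/4)$. Suppose also that $R(s)$ is bounded or tends to infinity. Then, under the above coupling, there are numbers $h_n>0$ such that*
$$|U(K-K^0)|+\{E_\pi U^\pi(K-K^0)^2\}^{1/2}=o_p(h_n),\tag{7}$$
$$\lim_{c\downarrow0}\limsup_nEQ(ch_n)=0.\tag{8}$$

*Proof.* Lemma A.4 gives $R(s')\le2n^2$, so $g(s')\to0$. Since $g\le4Mg(s')$,
$$g=o(\gamma),\qquad ng=o[\{R(s')-1\}^{1/2}].\tag{9}$$

*Step 1: proof of (7).* If $R(s)$ is bounded, take $\varrho(u)=u$ and $h_n=\gamma\|\varphi\|_2/n\asymp v^{1/2}/n$. Then (7) follows from (9) and Lemmas A.2 and A.5.

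If $R(s)\to\infty$, multiply the kernel by $e^{sx_*}$, which only rescales $h_n$. Put $\psi=\psi_{s,x_*}$ and $h_n=\|\psi\|_2/n$. By Lemmas A.4(i) and A.1(i),
$$\|\psi\|_2^2/\|\psi\|_1^2\ge R(s')/2\to\infty.\tag{10}$$
Fix $t>0$ and let $u_0=s(x_*-t/\kappa)$. Take $\varrho(u)=u-sx_*$ for $u\ge u_0$, and continue it to the left with $\varrho'(u)=(u-u_0+1)_+$. Then $\psi\le\varphi\le e^{Mt+1}\psi$, so (9) and (10) verify the hypotheses of Lemma A.5.

By (F1) and (N1), with probability at least $1-e^{-t}$ the function $\varphi$ agrees with the kernel on every pair in both data sets. Since $t$ is arbitrary, (7) follows.

*Step 2: reduction of (8).* Fix a large integer $L$ and put $b=\lfloor\min(n_1,n_2)/(2L)\rfloor$. Form $2L$ disjoint groups of $b$ couples, each couple having one index from each sample. Let $\eta_1,\dots,\eta_{2L}$ be independent uniform signs. When $\eta_k=-1$, swap the labels within all couples of group $k$.

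A uniform permutation composed with these swaps is uniform, and the $\xi_i$ are exchangeable. Hence
$$EQ(h)\le E\sup_xP_\eta\{x\le U^\eta(K^0)\le x+h\}.$$
In terms of labels $e_i=\pm1$, we can write $w_{ij}=c_0+c_1(e_i+e_j)+c_2e_ie_j$ with $c_2\asymp n^{-2}$. Thus $U^\eta(K^0)$ is quadratic in $\eta$. The coefficients of $\eta_{2l-1}\eta_{2l}$, $l\le L$, are independent copies of $c_2\sum_{i,j\le b}H_{ij}$, where
$$H_{ij}=K(X_i,Y_j)-K(X_i,Y_j')-K(X_i',Y_j)+K(X_i',Y_j')$$
and all the arguments are independent $\mathcal N_p(0,\Sigma)$ vectors. Step 3 shows that for some $c_L>0$ and all large $n$,
$$P\Big(\sum H_{ij}^2\ge c_Ln^4h_n^2\Big)\ge1/2.\tag{11}$$

The law of $H$ is invariant under sign changes of rows and columns. A bilinear form in independent signs has kurtosis at most $9$. By the Paley–Zygmund inequality and (11), each coefficient has modulus at least $c_L'h_n$ with probability at least $1/32$, for some $c_L'>0$.

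With probability $1-O(1/L)$, at least $L/64$ coefficients are this large. Now (F3) gives $\limsup_nEQ(c_L'h_n)\le CL^{-1/10}$ with $C$ absolute. This proves (8).

*Step 3: proof of (11).* First let $R(s)$ be bounded. An even function has no first-order Hermite component, so $\operatorname{var}E(K^0_{12}\mid\xi_1)\le v/4$. Therefore
$$EH_{11}^2=4\{v-2\operatorname{var}E(K^0_{12}\mid\xi_1)\}\ge2v.$$
The $L^4$ Gaussian Poincaré inequality and Lemma A.1 give
$$\|e^{-sD}-a\|_4\lesssim s\|(V^\top\Sigma V)^{1/2}\|_8\,\|e^{-sD}\|_8\lesssim s\Lambda_1a\asymp v^{1/2}.$$
Thus $EH_{11}^4\lesssim v^2$. By Chebyshev's inequality, $\sum H_{ij}^2/(b^2EH_{11}^2)\to1$ in probability, which gives (11).

Now let $R(s)\to\infty$. With probability at least $1-4b^2/n^2\ge3/4$, the kernel equals $\psi$ on all pairs that occur in $H$. On this event,
$$\sum H_{ij}^2\ge Z-2\sum\psi(X_i-Y_j)\{\psi(X_i-Y_j')+\psi(X_i'-Y_j)\},\qquad Z=\sum\psi(X_i-Y_j)^2.$$
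By Lemma A.3(i) and (10), the subtracted term has mean $o(n^2\|\psi\|_2^2)$.

If $n\|\psi\|_2\to\infty$, Lemma A.3(ii) gives $Z/EZ\to1$ in probability. If $n\|\psi\|_2$ is bounded, use (N2) to fix $t$ with $b^2N(t)/n^2\ge1000$. Apply Lemma A.3(ii) to the indicator of $\{D\le x_*+t/\kappa\}$. With probability at least $7/8$, some pair $(X_i,Y_j)$ falls in this set, and then $Z\ge e^{-2Mt}$. In both cases (11) follows. □

### A.3. Proofs of the theorems

*Proof of Theorem 3.1(a).* Put $m=\mathrm{MMD}^2$. By (3), the hypothesis says that $v^{1/2}=o(nm)$. Let $x_i=K(\cdot,y_i)$ be the feature vectors, with means $\mu_1,\mu_2$ in the two samples. Both covariance operators have squared Hilbert–Schmidt norm at most $v$. The Hoeffding decomposition gives
$$EU(K)=m,\qquad\operatorname{var}U(K)\lesssim mv^{1/2}/n+v/n^2=o(m^2).$$
The array $J_{ij}=\langle x_i-\mu_1,x_j-\mu_1\rangle$ differs from $K$ by an array $(b_i+b_j)$, and
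$$EJ_{ij}^2\le(v^{1/2}+m)^2\quad(i\ne j),\qquad|J_{ii}|\le4.\tag{12}$$
By (5), $\hat V=O_p(v+m^2)=o_p(n^2m^2)$. Hence $T_n/\hat V^{1/2}\to\infty$ in probability. By Chebyshev's inequality, the $p$-value tends to zero. □

*Proof of Theorem 3.1(b) and (c).* Take any sequence $s=s_n$. Let $\hat p$ and $\hat p_0$ be the permutation $p$-values of $K$ and $K^0$. By exchangeability, $P(\hat p_0\le u)\le u$ for all $u\geq 0$.

*Case 1: $s/\kappa$ is bounded.* Lemma A.6 applies. By (7), for every $c>0$,
$$\hat p\ge\hat p_0-Q(ch_n)-o_p(1).$$
For $\zeta>0$, it follows that $P(\hat p\le\epsilon)\le\epsilon+2\zeta+EQ(ch_n)/\zeta+o(1)$. Let $n\to\infty$, then $c\downarrow0$, then $\zeta\downarrow0$.

This also proves (c). There $R(8s)<n^2/4\le R(2\kappa)$ for large $n$, so $s<\kappa/4$ and $s'=s$.

*Case 2: $\theta=s/\kappa\to\infty$.* We show that the same few closest pairs decide both tests. For a pair $e=\{i,j\}$, put
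$$u_e=\kappa(\|\xi_i-\xi_j\|^2/2-x_*),\qquad z_e^0=\exp(-u_e),$$
and define $z_e$ in the same way from $y_i,y_j$. Up to a common factor, $K_e=z_e^\theta$ and $K^0_e=(z^0_e)^\theta$.

Use the coupling and the truncation of Step 1 of Lemma A.6 with $\kappa$ in place of $s$. This is allowed because $\Psi_n(\kappa/4)\to0$ and $R(\kappa)\ge R(2\kappa)^{1/4}\to\infty$. By (N1),
$$n^2E\psi_{\kappa,x_*}^2=\int_0^\infty2e^{-2u}N(u)\,du\le2.$$
Hence, using Lemma A.5(i),
$$\sum_e(z_e-z_e^0)^2=o_p(1),\qquad\sum_e(z_e^0)^2=O_p(1).\tag{13}$$

Write $w^\pi_e=w_{\pi(i)\pi(j)}$ and consider the numbers $(n^2|w_e^\pi-w_e|)^{1/\theta}$. There are three possibilities.

- The number tends to $1$ if $\pi$ turns a within-sample pair into a between-sample pair, or conversely.
- Along a subsequence, it tends to some $r_0\in[0,1]$ if $\pi$ moves the whole pair from one sample to the other.
- It equals $0$ otherwise.

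Call the limit $r_e$. The convergence is uniform in $e$ and $\pi$.

Fix $L$ and $\zeta>0$. We claim that there is $c>0$ such that, with probability at least $1-\zeta$ for large $n$, the $L+1$ pairs with the largest $z_e^0$ are disjoint and satisfy
$$z_e^0\ge c,\qquad|z_e^0-rz_f^0|\ge c\quad(e\ne f,\ r\in\{1,r_0\}).\tag{14}$$

To prove this, use (N2) and Lemma A.3(ii) to fix $t$ such that at least $L+1$ pairs have $u_e\le t$ with probability at least $1-\zeta/4$. By Lemma A.3(i), two such pairs overlap with probability at most $n^3(e^tn^{-2})^{8/5}\to0$.

Next fix $M>\max(e^t,4/\zeta)$. The probability that some pair has $N(u_e)<1/M$ is at most $1/M$. Where $1/M\le N\le M$, the derivative $N'$ is bounded by (N2). Disjoint pairs are independent. So for $r>0$, the expected number of disjoint $e,f$ in this range with $|u_f-u_e-\log r|\le c'$ is $O(c')$. A small $c'$ proves the claim. The case $r=0$ follows from $z_e^0\ge c$.

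Now suppose that $r_e=1$ for one of the top $L$ pairs. By (14), the maximum of $r_ez_e^0$ over all pairs is attained at a unique $e_*$. It exceeds all the other values by a fixed positive amount. By (13), outside an event of probability $2\zeta+o(1)$ that does not depend on $\pi$, both arrays
$$b_e=(n^2|w_e^\pi-w_e|)^{1/\theta}z_e^0\qquad\text{and}\qquad b_e=(n^2|w_e^\pi-w_e|)^{1/\theta}z_e$$
satisfy, for some constant $c''>0$ and uniformly in such $\pi$,
$$\sum_{e\ne e_*}(b_e/b_{e_*})^\theta\le(1-c'')^{\theta-2}\sum_eb_e^2/b_{e_*}^2\to0.$$
Therefore $U^\pi(K)-U(K)$ and $U^\pi(K^0)-U(K^0)$ both have the sign of $w^\pi_{e_*}-w_{e_*}$.

The top $L$ pairs are disjoint, so the remaining permutations have probability at most $\{1-2\tau(1-\tau)\}^L+o(1)$. As $L$ and $\zeta$ are arbitrary, $\hat p-\hat p_0\to0$ in probability. The sequence $s_n$ was arbitrary, so (b) follows. □

*Proof of Theorem 3.2.* (a) We show that
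$$R(s)-1\gtrsim s^2G^2\quad\text{for all }s>0.\tag{15}$$
If $s\Lambda_1\le1$, this follows from Lemma A.1(iii) and $G\le\Lambda_1$. Otherwise $R(s)-1\asymp R(s)$. Put $x_j=s\lambda_j$, $z=\max(1,x_4)$ and $k=(s\Lambda_4/z)^2$.

For $j\ge5$, the factors in (4) satisfy $f(x_j)\ge f(x_j/z)\ge\exp(cx_j^2/z^2)$. Also $\sum_{j\ge5}x_j^2/z^2\ge k-1$. Thus
$$R(s)\gtrsim e^{ck}\prod_{j\le4}(1+x_j)^{1/2}.$$
For $j\le4$, we have $s\Lambda_j\le2x_j+zk^{1/2}\le2(1+x_j)(1+k^{1/2})$. Hence
$$s^2G^2\lesssim(1+k^{1/2})^2\prod_{j\le4}(1+x_j)^{1/2}\lesssim R(s),$$
which proves (15). As $g(s)\le s\|\delta\|^2$, we get $\sup_s\Psi_n(s)\lesssim n\|\delta\|^2/G$. Theorem 3.1(b) applies.

(b) At $s=1/\Lambda_4$, the factors with $j\ge4$ have a bounded product. So
$$R(s)\lesssim\prod_{j\le3}(\Lambda_j/\Lambda_4)^{1/2}=G^2/\Lambda_4^2.$$
Also $g(s)\ge\|\delta_\perp\|^2/(3\Lambda_4)$. Thus $\Psi_n(s)\gtrsim n\min(\Lambda_4,\|\delta_\perp\|^2)/G\to\infty$.

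(c) Here $R(8s)$ is bounded and $\Psi_n(s)\asymp n\min(1,s\|\delta\|^2)/(s\Lambda_1)$. Apply Theorem 3.1(a) and (c). □

*Proof of Theorem 3.3.* We have $\lambda_1\asymp p$ and $\lambda_j=1-\rho$ for $j\ge2$, so $G\asymp p^{5/8}$. By (4),
$$R(s)-1\gtrsim\min\{(sp)^2,(sp)^{1/2}\}\quad(s>0),\qquad R(s)\asymp(1+sp)^{1/2}\quad(s\le p^{-1/2}).\tag{16}$$

(a) Along a subsequence, one of the two terms of $r_n$ is the larger. If it is the first, use Theorem 3.2(a). Otherwise $\zeta=\|\delta\|^2/p=o(n^{-4})$. With $x=sp$, (16) gives, uniformly in $s$,
$$\Psi_n(s)\lesssim\frac{n\min(1,\zeta x)}{\min(x,x^{1/4})}\le n\max(\zeta,\zeta^{1/4})\to0.$$
Theorem 3.1(b) applies.

(b) For $p^{1/2}\le\sigma^2\le p$, we have $g(s)\ge s\|\delta\|^2/3$. Hence
$$\Psi_n(s)\gtrsim n\min(1,\|\delta\|^2/\sigma^2)(\sigma^2/p)^{1/4}.$$
For the first stated width, the right side equals $n\|\delta\|^2p^{-5/8}$, $n(\|\delta\|^2/p)^{1/4}$ or $n$. Each of these diverges. For $\sigma^2=p^{1/2}$, it equals $\min(np^{-1/8},n\|\delta\|^2p^{-5/8})$, which diverges when $p=o(n^8)$. □

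*Proof of Theorem 4.1.* (a) For both tests, $\hat M_2\ge2n^{-2}\sum_{i<j}(K^*_{ij})^2$. Since $K^*-K$ has the form $(b_i+b_j)$, (5) gives
$$2\hat M_2\ge\{1-o(1)\}\hat V.\tag{17}$$
Take any sequence $s=s_n$, and put $s_0=6\log n/\{(1-\rho)p\}$.

Suppose $s\ge s_0$. By (F1) and the lower tail bound for $\chi_p^2$, all squared distances exceed $(1-\rho)p$ with probability at least $1-n^2e^{-cp}\to1$. Then $K_{ij}\le n^{-3}$ for $i\ne j$, so $T_n=O(n^{-2})$. On the other hand, $K^*_{ij}=-1/n+O(n^{-3})$, so $\hat M_2\gtrsim n^{-2}$. Thus (2) fails with probability tending to one.

Suppose $s<s_0$. By (16), $R(8s)=o(n^2)$ and $\Psi_n(s)\lesssim n\|\delta\|^2(\log n)^{3/4}/p\to0$. As in Theorem 3.1(c), Lemma A.6 applies.

Put $S_0^2=E_\pi U^\pi(K^0)^2$. Chebyshev's inequality gives $Q(4S_0)\ge3/4$, so (8) implies $h_n=O_p(S_0)$. By exchangeability, $P\{|U(K^0)|>zS_0\}\le z^{-2}$ for $z>0$. By (7),
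$$T_n/\hat V^{1/2}=U(K^0)/S_0+o_p(1).$$
Together with (2) and (17), this bounds the power by $z_\epsilon^{-2}+o(1)$.

(b) For $s=(\log n)/(4p)$, (16) gives $R(s)\asymp(\log n)^{1/2}$ and $\Psi_n(s)\to\infty$. Also $a\ge e^{-s\operatorname{tr}\Sigma}=n^{-1/4}$, so $v\ge n^{-1/2}$ for large $n$. Since $K^*=H_nJH_n$, (12) gives
$$\hat M_2\le n^{-2}\sum_{i,j}J_{ij}^2=O_p(v+m^2+1/n)=o_p(n^2m^2).$$
Hence $T_n/\hat M_2^{1/2}\to\infty$ in probability. The estimator $\hat M_3$ is positive, being a sum of cubes of the Gram eigenvalue estimates of [6]. Chebyshev's inequality for $\chi^2_{\hat d}$ then bounds the $p$-value by $2\hat M_2/T_n^2$, which tends to zero. □
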